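\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\im}{im}

\title{The Shortest Mixing Skeletons for Transvection-Based Trapdoored Matrices over Every Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transvection-based trapdoored matrix is a product of row additions. The row pairs, called the \emph{skeleton}, are public. The coefficients are secret, independent, and uniform in \(\F_q\). Braverman, Jain, and Newman proved that for a uniformly random skeleton and \(q\ge(5000n)^{6n^2}\), a set of \(s\) entries takes \(\Theta(s+n\log(n/\varepsilon))\) steps to come within distance \(\varepsilon\) of its law under a uniform element of \(\SL_n(\F_q)\). We determine how much can be gained by choosing the skeleton.

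For large \(n\), every prime power \(q\), \(n\le s\le n^2\), and \(2^{-n}\le\varepsilon\le1/4\), the least length at which some distribution on skeletons achieves their skeleton-conditioned guarantee is \(\Theta(s+n\log_q(n/\varepsilon))\). The field restriction disappears, and the base of the logarithm becomes \(q\).

We also construct single skeletons that resist tests chosen after the skeleton is seen. For every \(q\) and \(\log_q n\le k\le n\), one skeleton of length \(O(nk)\) brings every minor, and any \(k\) adaptive products with the matrix, its transpose, or their inverses, within \(q^{-k}\) of stationarity. This length is optimal up to a constant. The lower bound shows that the exponentially accurate convergence of minors after \(O(n\log^2n)\) steps, known for large fields, cannot hold from all starting matrices over small fields. Finally, for \(n\le s\le n^2\), one skeleton of length \(O(s)\) brings every set of \(s\) linear measurements within \(O(s^2/q)\) of stationarity. All of these guarantees are statistical; we do not prove pseudorandomness.
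\end{abstract}

\section{Introduction}

How few row additions make a matrix look random, if one may decide which rows to add? The question comes from \emph{trapdoored matrices}~\cite{BN,VZ}, which are pseudorandom matrices that a key holder can apply to vectors quickly. Constructions are known from variants of LPN, including one with fast inversion~\cite{HL}. A particularly simple candidate, due to Sotiraki~\cite{Sot}, is a short product of transvections.

\paragraph{The role of the skeleton.}
A \emph{skeleton} of length \(T\) is a list \(\sigma=((I_1\mapsto J_1),\ldots,(I_T\mapsto J_T))\) of pairs of distinct indices in \([n]\). Its product is
\[
 X_\sigma=(I_n+a_TE_{J_T,I_T})\cdots(I_n+a_1E_{J_1,I_1}),
\]
with independent uniform coefficients \(a_t\in\F_q\). Whoever knows the coefficients can apply \(X_\sigma\) or its inverse in \(2T\) field operations.

Braverman, Jain, and Newman~\cite{BJN} draw \(\sigma\) uniformly at random and conjecture that it can safely be published. They also ask which deliberate choices of row pairs would help against broad classes of attacks. A public skeleton has no need to be uniform, and every skeleton keeps the fast inverse and the public evaluation circuit. So the limit of this construction is set by the following question:
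\begin{center}
\emph{How short can a skeleton be, over a given field,\\ if the marginals of its product must be close to stationary?}
\end{center}

\subsection{Mixing with a chosen skeleton}

Previous bounds concern the uniform skeleton. Over \(\F_2\), Ben-Hamou~\cite{BH} mixes the whole matrix in \(O(n^2\log n)\) steps, and Pillai and Smith~\cite{PS} mix \(k\) columns in \(O(nk\log n)\) steps. The main theorem of~\cite{BJN} gives the order \(s+n\log(n/\varepsilon)\) for any \(s\) entries, even conditioned on a typical skeleton. It requires \(q\ge(5000n)^{6n^2}\), and the extension to other fields is conjectured there. Its exceptional skeletons may depend on the entries, so it does not cover an observer who chooses the entries after reading \(\sigma\).

In a different model, linear-size circuits are known for random linear maps that send a bounded number of linearly independent inputs to independent uniform outputs~\cite{IKOS,DI,BIR}. Those circuits may use prescribed constants and extra wires, and the maps need not be invertible. A skeleton works in place, and each of its coefficients is random. In particular, it cannot undo an intermediate computation.

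\paragraph{Notation.}
Throughout, \(n\) exceeds an absolute constant, \(q\) is any prime power, and implied constants are absolute. Let \(\pi\) be uniform on \(\SL_n(\F_q)\). An \emph{\(s\)-dimensional measurement} is a linear map \(\Phi:\F_q^{n\times n}\to\F_q^s\); reading \(s\) entries is one example. For a start \(X_0\in\SL_n(\F_q)\), put
\[
 d_\Phi^\sigma(X_0)=\|\mathcal L(\Phi(X_\sigma X_0))-\Phi_*\pi\|_{\TV}.
\]
Let \(T^*(n,q,s,\varepsilon)\) be the least \(T\) for which some distribution on skeletons of length \(T\) satisfies
\begin{equation}\label{eq:guarantee}
 \Pr_\sigma[d_\Phi^\sigma(X_0)>\varepsilon]\le\varepsilon
\end{equation}
for every start \(X_0\) and every \(\Phi\) that reads at most \(s\) entries. This is the conditional guarantee of~\cite{BJN}.

\subsection{Our results}
\subsubsection{Mixing}

\begin{theorem}[Optimal length over every field]\label{thm:main}
For every \(q\), \(n\le s\le n^2\), and \(2^{-n}\le\varepsilon\le1/4\),
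\[
 T^*(n,q,s,\varepsilon)=\Theta\Bigl(s+n\log_q\frac n\varepsilon\Bigr).
\]
The distribution giving the upper bound satisfies \(\Pr_\sigma[d_\Phi^\sigma(X_0)>\varepsilon]\le e^{-s}\) for every start and every \(s\)-dimensional measurement.
\end{theorem}

The uniform skeleton needs \(\Omega(n\log(n/\varepsilon))\) steps over every field~\cite{BJN}. Choosing the skeleton thus divides this term by \(\log q\), and no choice does better.

The next two theorems each give one skeleton that works for all tests of a given kind. A \emph{query} to \(X\) names a vector and one of \(X,X^\top,X^{-1},X^{-\top}\), and returns their product.

\begin{theorem}[Adaptive queries and minors]\label{thm:queries}
For every \(q\) and every integer \(k\) with \(\log_q n\le k\le n\), there is a skeleton \(\sigma\) of length \(O(nk)\) such that, for every start \(X_0\):
\begin{enumerate}[label=\textup{(\roman*)}]
\item no algorithm making \(k\) adaptive queries distinguishes \(X_\sigma X_0\) from \(\pi\) with advantage greater than \(q^{-k}\);
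\item every minor of \(X_\sigma X_0\) is within \(q^{-k}\), in total variation, of its law under \(\pi\).
\end{enumerate}
Any skeleton with either property for every start has length \(\Omega(nk)\).
\end{theorem}

\begin{theorem}[All measurements at once]\label{thm:simultaneous}
For \(n\le s\le n^2\), there is a skeleton \(\sigma\) of length \(O(s)\) such that \(d_\Phi^\sigma(X_0)=O(s^2/q)\) for every \(q\), every start, and every \(s\)-dimensional measurement.
\end{theorem}

For example, when \(q\ge n^3\), a fixed list of \(O(n)\) row pairs makes every set of \(n\) entries \(O(1/n)\)-close to stationary. The uniform skeleton does not mix even one entry in that many steps.

\subsubsection{Limits on trapdoored matrices}

\begin{theorem}[Accuracy barrier]\label{thm:lower}
For every \(q\) and every skeleton \(\sigma\) of length \(T\), there are a start \(X_0\) and an entry of \(X_\sigma X_0\) whose distance from its law under \(\pi\) is at least
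\[
 \tfrac12q^{-T/n}-q^{1-n}.
\]
\end{theorem}

For \(q\ge2^{\Omega(n)}\) and \(T=\Theta(n\log^2n)\), it is shown in~\cite{BJN} that most skeletons make every proper minor exponentially close to stationary from every start. An extension to all \(q\) is conjectured there. In this form the extension is false: if \(\log q=o(n/\log^2n)\), every skeleton of that length has a start from which some \(1\times1\) minor is at distance \(2^{-o(n)}\). Negligible error is not excluded, and Theorem~\ref{thm:queries} attains the best possible exponent up to a constant.

The same argument bounds the key size. For \(\lambda\le n/2\), holding a simple efficient test to advantage \(2^{-\lambda}\) requires \(T\log_2q\ge n(\lambda-1)\), whatever the skeleton (Section~\ref{sec:lower}). Measured in bits, a multiplicative dependence on the security parameter is therefore unavoidable for these matrices.

\subsection{A short overview of the proofs}

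\paragraph{Step 1: A bounded number of uniform shears suffices.}
A shear adds a linear function of one block of coordinates to the complementary block. Section~\ref{sec:oneway} shows that \(O(1)\) uniform shears come within \(q^{-2n}\) of \(\pi\), even with arbitrary block-diagonal matrices between them. It remains to imitate one shear cheaply.

\paragraph{Step 2: One-way skeletons are linear.}
If no step leads from the target block back to the source block, the product is affine in the coefficients that cross between the blocks. We condition on all other coefficients. Mixing then becomes a rank condition, which needs no point counting and no large field. Transforming the source rows between rounds of crossing steps is an idea from the quasi-shears of~\cite{BJN}; we transform both blocks.

\paragraph{Step 3: Spreading in place.}
Section~\ref{sec:spread} builds a short skeleton whose product sends every sparse nonzero vector to a dense one. The recursion follows linear-size codes~\cite{GDP,Spi}. Because we work in place, a vector can cancel on its way into the recursion. We use two recursive calls and show that it cannot vanish in both.

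\paragraph{Step 4: Four rounds of crossing steps.}
We separate four rounds of crossing steps by three spreading skeletons. Every nonzero linear test is then dense in one of the rounds, by the argument behind the four-round theorem of the wide-trail strategy~\cite{DR}. Random crossing steps detect dense tests, and one list of \(O(nk)\) steps detects all tests of rank at most \(k\). This gives Theorems~\ref{thm:main} and~\ref{thm:queries}.

\paragraph{Step 5: Routing.}
For Theorem~\ref{thm:simultaneous}, we replace the spreading skeletons by routing networks and apply Schwartz--Zippel, as in~\cite{CKL,BJN}. A generalizer takes the place of the helper trees of~\cite{BJN}.

\subsection{Next steps and open questions}

Our upper bounds use chosen skeletons, so they do not settle the mixing conjecture of~\cite{BJN} for the uniform skeleton over small fields. The graphs involved come from the probabilistic method, and we have not optimized constants or circuit depth. Over small fields, the exceptional skeletons in Theorem~\ref{thm:main} may depend on the measurement. Can one skeleton of the same length serve all measurements? Whether any of our skeletons gives a pseudorandom matrix is also open.

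\section{Basic results}\label{sec:basic}

The following four lemmas are proved in Appendix~\ref{app:basic}.

\begin{lemma}[expanders]\label{lem:expander}
Let \(K\ge1\) be an integer, and let \(A,B\) be sets with \(|A|\le100|B|\) and \(|B|\ge2K\). There is a bipartite graph with at most \(20K|A|\) edges in which every \(Z\subseteq A\) has at least \(\min\{K|Z|,|B|/4\}\) neighbors in \(B\).
\end{lemma}

\begin{lemma}[hitting dense matrices of low rank]\label{lem:net}
Fix \(p\in(0,1)\). For \([n]=S\sqcup R\) and \(k\ge1\), there is a list of \(O_p(nk)\) pairs in \(S\times R\) with the following property. Every \(M\in\F_q^{S\times R}\) with rank at most \(k\) and at least \(p|S||R|\) nonzero entries is nonzero at a listed pair.
\end{lemma}

An \emph{\(h\)-network} is a directed acyclic graph with \(h\) inputs, which have no incoming edges, and \(h\) other vertices called outputs. It is a \emph{superconcentrator} if any \(b\) inputs and any \(b\) outputs are joined by \(b\) vertex-disjoint paths. It is a \emph{generalizer} if, for all integers \(b_j\ge0\) with \(\sum_jb_j\le h\), there are vertex-disjoint trees leading from each input \(j\) to \(b_j\) outputs.

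\begin{lemma}[{networks~\cite{Val,Pip77,Pip78}}]\label{lem:networks}
There are superconcentrators and generalizers with \(O(h)\) vertices and edges.
\end{lemma}

Let \(\nu_a\) be the law of the determinant of a uniform \(a\times a\) matrix over \(\F_q\).

\begin{lemma}[determinant after a uniform perturbation]\label{lem:det}
Let \(Z_0\) be \(r\times r\), and let \(P_1\) and \(Q_1^\top\) be \(r\times\ell\) of rank \(\ell\). Suppose that \(\ker Z_0\cap\ker Q_1=0\), that \(\ker Z_0^\top\cap\ker P_1^\top=0\), and that
\[
 \kappa:=\dim\{v\in\ker Q_1:Z_0v\in\im P_1\}<\ell.
\]
For a uniform \(\ell\times\ell\) matrix \(E\), the law of \(\det(Z_0+P_1EQ_1)\) is \(\nu_{\ell-\kappa}\). Also, \(\|\nu_a-\nu_k\|_{\TV}\le q^{-k}\) for \(a\ge k\ge1\).
\end{lemma}

We also use the character bound of Larsen and Tiep~\cite[Theorem~A]{LT}. There is an absolute \(c>0\) such that, for every finite quasisimple group \(G\) of Lie type, irreducible character \(\chi\), and \(g\in G\) with conjugacy class \(g^G\),
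\begin{equation}\label{eq:LT}
 |\chi(g)|\le\chi(1)^{1-c\log|g^G|/\log|G|}.
\end{equation}

\section{Mixing from one-way skeletons}\label{sec:oneway}

A \emph{split} is an ordered partition \([n]=S\sqcup R\) with \(|S|,|R|\ge n/10\). In the coordinate order \((S,R)\), consider matrices
\begin{equation}\label{eq:block}
 \begin{pmatrix}F&0\\H&B\end{pmatrix},\qquad \det F=\det B=1.
\end{equation}
If \(F,B\) are fixed and \(H\) is uniform, we call this an \emph{ideal step}. It equals \(\operatorname{diag}(F,B)\) times a \emph{uniform shear}, which is the case \(F=I\), \(B=I\).

\subsection{A bounded number of ideal steps}

\begin{proposition}\label{prop:ideal}
There is a sequence of \(O(1)\) splits, depending only on \(n\), with the following property. The product of independent ideal steps for these splits, with any diagonal blocks, is within \(q^{-2n}\) of \(\pi\) in total variation.
\end{proposition}

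\begin{proof}
Put \(G=\SL_n(\F_q)\) and \(m=\lfloor n/8\rfloor\).

\emph{Randomizing a subspace.}
We first use the three-round argument of Luby and Rackoff~\cite{LR}. Take \(A\subseteq[n]\) with \(|A|=\lfloor n/2\rfloor\). Apply ideal steps for \((A,A^c)\), \((A^c,A)\), \((A,A^c)\) to a fixed \(n\times m\) matrix \(x\) of rank \(m\).

After the first step, the lower block is \(Hx_A+Bx_{A^c}\). Its value on a fixed \(v\ne0\) is uniform if \(x_Av\ne0\), and nonzero otherwise. So it has rank \(m\) except with probability \(q^{m-\lfloor n/2\rfloor}\). In that case the second step makes the upper block uniform, and it too has rank \(m\) except with this probability. The third step then makes the lower block uniform and independent of the upper one. Hence the column space is within \(\eta=3q^{m-\lfloor n/2\rfloor}\) of a uniform \(m\)-dimensional subspace.

\emph{Shears in random directions.}
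For an \(m\)-dimensional subspace \(V\), let \(U_V=\{I+H:\im H\subseteq V\subseteq\ker H\}\). For \(W=\operatorname{span}(e_1,\ldots,e_m)\), this is the group of shears for the split \(([n]\setminus[m],[m])\). Alternate this split with the preceding three, \(r\) times. The product has the form
\[
 Z=Y_1u_1Y_2u_2\cdots Y_ru_r,
\]
where all factors are independent, \(u_j\) is uniform in \(U_W\), and \(Y_jW\) is within \(\eta\) of uniform. With \(g_j=Y_1\cdots Y_j\),
\[
 Z=(g_1u_1g_1^{-1})\cdots(g_ru_rg_r^{-1})\,g_r.
\]
Given the \(Y_j\), the conjugates are independent and uniform in the groups \(U_{W_j}\), where \(W_j=g_jW\). Let \(\Delta(W_1,\ldots,W_r)\) be the distance of their product from \(\pi\). The tuple \((W_j)\) is within \(r\eta\) of an independent uniform tuple. So \(Z\) is within \(r\eta+\E\Delta\) of \(\pi\), where the expectation is over independent uniform subspaces.

Let \(\rho\) be an irreducible representation of \(G\), with character \(\chi\) and degree \(d_\rho\). Let \(P_V\) be the orthogonal projection onto the vectors fixed by \(U_V\). By Schur's lemma,
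\[
 \E_VP_V=\lambda_\rho I,\qquad \lambda_\rho=\E_{u\in U_W}\chi(u)/d_\rho.
\]
Apply the Fourier upper bound of~\cite{DS}, and average the projections one at a time:
\begin{equation}\label{eq:fourier}
 4\E\Delta^2\le\sum_{\rho\ne1}d_\rho\,\E\tr(P_{W_r}\cdots P_{W_1}P_{W_1}\cdots P_{W_r})
 =\sum_{\rho\ne1}d_\rho^2\lambda_\rho^r.
\end{equation}

\emph{Bounding the sum.}
The elements \(I+H\in U_W\) with \(H\) of rank \(h\) are conjugate in \(\GL_n(\F_q)\), and there are at least \(q^{h(n-m-h)}\) of them. Passing to \(G\) shrinks a class by a factor less than \(q\). So for \(h\ge m/2\), each has a \(G\)-class of size at least \(q^{n^2/25}\). The fraction of \(U_W\) with \(h<m/2\) is at most \(q^{-m(n/2-m)}\le q^{-n^2/25}\). Since \(d_\rho\le|G|\le q^{n^2}\), inequality~\eqref{eq:LT} gives \(\lambda_\rho\le2d_\rho^{-c'}\) for an absolute \(c'>0\).

The group \(G\) has at most \(q^{n+1}\) conjugacy classes, since \(\GL_n(\F_q)\) has at most \(q^n\). Also \(d_\rho\ge q^{n-1}-1\) for \(\rho\ne1\). Indeed, \(\rho\) contains a nontrivial character of the subgroup \(\F_q^{n-1}\) of shears into one coordinate, and \(\SL_{n-1}(\F_q)\) permutes those characters transitively. Thus~\eqref{eq:fourier} is at most \(q^{-2n}\) for a large enough absolute \(r\), and \(Z\) is within \(\frac12q^{-n/4}\) of \(\pi\).

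Finally, \((\mu-\pi)*(\mu'-\pi)=\mu*\mu'-\pi\) for any laws \(\mu,\mu'\) on \(G\). So twice the distance to \(\pi\) is submultiplicative, and eight repetitions suffice.
\end{proof}

\subsection{Replacing a skeleton by an ideal step}

A skeleton is \emph{one-way} for \((S,R)\) if it has no step from \(R\) to \(S\). Its steps from \(S\) to \(R\) are \emph{crossing}, and its other steps are \emph{internal}. Its product has the form~\eqref{eq:block}. Once the internal coefficients are fixed, so are \(F\) and \(B\), and \(H\) is linear in the crossing coefficients.

For fixed internal coefficients, say that \(M\in\F_q^{S\times R}\) is \emph{detected} if \(\tr(MH)\) is a nonzero linear function of the crossing coefficients. A subspace is \emph{separated} if all its nonzero members are detected.

\begin{lemma}[replacement]\label{lem:replace}
Let \(Q\) be the product of a one-way skeleton with fixed internal coefficients, and let \(\widetilde Q\) be the ideal step with the same diagonal blocks. Fix matrices \(A,A'\) and a measurement \(\Phi(Y)=(\tr(M_iY))_{i\le s}\). If
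\[
 L=\operatorname{span}\{(A'M_iA)[S,R]:i\le s\}
\]
is separated, then \(\Phi(AQA')\) and \(\Phi(A\widetilde QA')\) have the same law.
\end{lemma}

\begin{proof}
A linear combination of the coordinates equals a constant plus \(\tr(MH)\), with \(M\in L\). The constant is the same for \(Q\) and \(\widetilde Q\). If \(M=0\), the combination equals this constant in both cases. Otherwise it is uniform in both. The Fourier transforms of the two laws therefore agree.
\end{proof}

An \emph{assembly} is the concatenation of one one-way skeleton for each split in Proposition~\ref{prop:ideal}. Replace its factors by ideal steps one at a time, keeping their random diagonal blocks. At the \(j\)th replacement, the other factors, \(X_0\), and \(\Phi\) determine the subspace \(L_j\) of Lemma~\ref{lem:replace}. It has dimension at most \(s\), and it does not depend on the \(j\)th skeleton or its coefficients. Consequently,
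\begin{equation}\label{eq:hybrid}
 d_\Phi^\sigma(X_0)\le q^{-2n}+\sum_j\Pr[L_j\text{ is not separated by the \(j\)th skeleton}].
\end{equation}
The \emph{dense assembly} lists all pairs in \(S\times R\) for each split. It has length \(O(n^2)\), and its product is within \(q^{-2n}\) of \(\pi\).

\section{Spreading in place}\label{sec:spread}

Write \(\wt\) for Hamming weight. Fix an absolute \(\delta>0\) so small that, for all \(m\) and \(q\), at most \(q^{m/1000}\) vectors in \(\F_q^m\) have weight at most \(2\delta m\). This is possible because their number is at most \(2^{H_2(2\delta)m}q^{2\delta m}\), where \(H_2\) is binary entropy. Call \(F\in\SL_m(\F_q)\) \emph{spreading} if
\[
 \max\{\wt(x),\wt(Fx)\}\ge\delta m\qquad\text{for every }x\ne0.
\]

\begin{lemma}[spreading skeletons]\label{lem:spread}
For integers \(K\ge100/\delta\) and \(m\ge10K\), there is a skeleton on \(m\) coordinates, of length \(O(mK)\), whose product is spreading except with probability at most \(4mq^{1-K}\).
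\end{lemma}

\begin{proof}
We may assume \(mq^{1-K}\le1/4\). We induct on \(m\).

\emph{Base case.}
For \(m\le1000K\), use a uniform shear from the first half of the coordinates to the second, and then one back. This takes \(O(mK)\) steps. Fix \(x\ne0\). After the first shear, the second half is nonzero except with probability \(q^{-\lfloor m/2\rfloor}\). The second shear then makes the first half uniform. So \(\Pr[\wt(Fx)<\delta m]\le2q^{m/1000-\lfloor m/2\rfloor}\). A union bound over \(x\) of weight below \(\delta m\) gives failure probability at most \(q^{-m/10}\le q^{-K}\).

\emph{The recursion.}
For \(m>1000K\), write \([m]=U\sqcup V\) with \(|U|=\lceil m/100\rceil\). Use Lemma~\ref{lem:expander} to choose graphs from \(V\) to \(U\) and from \(U\) to \(V\). Listing the edges of the first graph as steps adds \(Ax_V\) to \(x_U\), where \(A\) has independent uniform entries on those edges. In the same way, four copies of the second graph add \(B_jx_U\) to \(x_V\), for \(1\le j\le4\). Let \(F_1,F_2\) be the products of two copies of the inductive skeleton on \(U\). Perform these operations in the order
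\[
 B_1,\quad F_1,\quad B_2,\quad A,\quad B_3,\quad F_2,\quad B_4.
\]
The length satisfies \(T(m)\le2T(\lceil m/100\rceil)+O(mK)\), so it is \(O(mK)\).

Consider two events:
\begin{enumerate}[label=(\alph*)]
\item \(Ay\ne0\) whenever \(y\in\F_q^V\) and \(0<\wt(y)<\delta m\);
\item \(\wt(\sum_jB_ju_j)\ge2\delta m\) whenever \(u_1,\ldots,u_4\in\F_q^U\) and some \(u_j\) has weight at least \(\delta|U|\).
\end{enumerate}
The vector \(Ay\) is uniform on the neighbors of the support of \(y\). So (a) fails with probability at most
\[
 \sum_{w\ge1}(mq)^wq^{-Kw}+q^{m/1000-|U|/4}\le2mq^{1-K}+q^{-K}.
\]
In (b), the support of the heavy \(u_j\) has at least \(|V|/4\) neighbors, since \(K\delta|U|\ge m\). Each value of the sum therefore has probability at most \(q^{-|V|/4}\). A union bound over all quadruples shows that (b) fails with probability at most
\[
 q^{4|U|+m/1000-|V|/4}\le q^{-m/10}\le q^{-K}.
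\]
By induction, \(F_1\) or \(F_2\) fails to be spreading with probability at most \(8|U|q^{1-K}\le mq^{1-K}\). These probabilities sum to at most \(4mq^{1-K}\).

\emph{Following a sparse vector.}
Suppose none of these failures occurs, and let \(0<\wt(x)<\delta m\). Let \(u_j\) be the \(U\)-part of the vector when \(B_j\) is applied. Then \(u_2=F_1u_1\) and \(u_4=F_2u_3\).

If \(u_1\ne0\), one of \(u_1,u_2\) has weight at least \(\delta|U|\). If \(u_1=0\), the first three operations leave the vector unchanged. Then \(u_3=Ax_V\ne0\) by (a), and one of \(u_3,u_4\) has weight at least \(\delta|U|\). In both cases, (b) shows that the final \(V\)-part \(x_V+\sum_jB_ju_j\) has weight greater than \(\delta m\).
\end{proof}

The \emph{transpose} \(\tau^\top\) of a skeleton \(\tau\) reverses both the order of the steps and the direction of each step. With corresponding coefficients, its product is \(X_\tau^\top\).

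\section{Constructing skeletons and proving mixing}

\subsection{Four rounds of crossing steps}\label{sec:rounds}

Fix a split \((S,R)\) and an integer \(K\) with \(100/\delta\le K\le n/100\). Let \(\tau_S,\tau_R\) be the skeletons of Lemma~\ref{lem:spread} on \(S\) and \(R\). Let \(\Gamma\) be a list of \(N\) pairs in \(S\times R\), read as crossing steps. We use the one-way skeleton
\begin{equation}\label{eq:rounds}
 \Gamma,\quad\tau_S,\quad\Gamma,\quad\tau_R^\top,\quad\Gamma,\quad\tau_S,\quad\Gamma,
\end{equation}
which has length \(4N+O(nK)\). Let \(F,B,F'\) be the products of its three internal parts, in order. Call the internal coefficients \emph{good} if \(F\), \(B^\top\), and \(F'\) are spreading. They are good except with probability \(12nq^{1-K}\).

Let \(A_1,\ldots,A_4\) be the lower-left blocks of the four crossing rounds. The lower-left block of the whole product is
\[
 H=BA_1+BA_2F+A_3F+A_4F'F.
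\]
Hence \(\tr(MH)=\sum_j\tr(M_jA_j)\), where
\[
 M_1=MB,\qquad M_2=FMB,\qquad M_3=FM,\qquad M_4=F'FM.
\]
Thus \(M\) is detected exactly when some \(M_j\) is nonzero at a pair in \(\Gamma\). Put \(p=\delta^2/2\).

\begin{lemma}[some round is dense]\label{lem:dense}
If the internal coefficients are good and \(M\ne0\), then some \(M_j\) has at least \(p|S||R|\) nonzero entries.
\end{lemma}

\begin{proof}
Take a nonzero row of \(M_3\). Since \(M_2=M_3B\) and \(B^\top\) is spreading, this row has weight at least \(\delta|R|\) in \(M_2\) or in \(M_3\). So one of these matrices has at least \(\delta|R|\) nonzero columns.

If it is \(M_2=FM_1\), each such column has weight at least \(\delta|S|\) in \(M_1\) or in \(M_2\). If it is \(M_3\), the same holds for \(M_3\) and \(M_4=F'M_3\). In both cases, two of the matrices together have at least \(\delta^2|S||R|\) nonzero entries.
\end{proof}

\subsection{Arbitrary measurements}

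\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Put \(K=\lceil\log_q(n/\varepsilon)\rceil+C_1\), for a large absolute integer \(C_1\). Since \(s\ge n\), we have \(nK=O(s+n\log_q(n/\varepsilon))\). If \(K>n/100\), the dense assembly has length \(O(nK)\) and suffices.

Otherwise, assemble the skeletons~\eqref{eq:rounds}. For each split, draw \(\Gamma\) independently as a list of \(N=C_2s\) independent uniform pairs, for a large absolute integer \(C_2\). The length is \(O(s+nK)\). By the choice of \(K\), the probabilities of bad internal coefficients sum to at most \(\varepsilon/3\).

Fix good internal coefficients and a subspace \(L\) of dimension at most \(s\). Reveal \(\Gamma\) one pair at a time. The members of \(L\) not yet detected form a subspace. While it is nonzero, Lemma~\ref{lem:dense} shows that the next pair lowers its dimension with probability at least \(p\). For \(C_2\ge2/p\), Chernoff's bound gives
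\begin{equation}\label{eq:greedy}
 \Pr_\Gamma[L\text{ is not separated}]\le\Pr[\operatorname{Bin}(N,p)<pN/2]\le e^{-pN/8}.
\end{equation}

Let \(\beta_j(\sigma)\) be the probability, given \(\sigma\), that the \(j\)th skeleton has good internal coefficients but does not separate \(L_j\). Both \(L_j\) and those coefficients are independent of the \(j\)th list \(\Gamma\). So~\eqref{eq:greedy} gives \(\E_\sigma\sum_j\beta_j\le e^{-2s}/3\) when \(C_2\) is large. By Markov's inequality, \(\sum_j\beta_j\le e^{-s}/3\) except with probability \(e^{-s}\). In that case~\eqref{eq:hybrid} gives
\[
 d_\Phi^\sigma(X_0)\le q^{-2n}+\varepsilon/3+e^{-s}/3\le\varepsilon,
\]
because \(e^{-s}\le2^{-n}\le\varepsilon\).
\end{proof}

\subsection{Adaptive queries}

\begin{proposition}\label{prop:queries}
Let \(k\) be an integer with \(\log_qn\le k\le n/300\). There are a skeleton \(\tau\) of length \(O(nk)\) and an event \(\mathcal G\) with \(\Pr[\mathcal G^c]\le q^{-k}\), such that the following holds conditioned on \(\mathcal G\). The transcript of any \(k\) adaptive queries to \(X_\tau\) is within \(q^{-2n}\) of its law under \(\pi\). In particular, for \(Y\in\{X_\tau,X_\tau^\top\}\), every \(v\ne0\), and every subspace \(V\subseteq\F_q^n\),
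\begin{equation}\label{eq:point}
 \Pr[Yv\in V\mid\mathcal G]\le2|V|q^{-n}.
\end{equation}
\end{proposition}

\begin{proof}
Assemble the skeletons~\eqref{eq:rounds} with \(K=2k+C_1\) and with each \(\Gamma\) given by Lemma~\ref{lem:net}. Let \(\mathcal G\) be the event that all internal coefficients are good. Since \(n\le q^k\), we have \(\Pr[\mathcal G^c]\le q^{-k}\) for large \(C_1\).

Fix internal coefficients in \(\mathcal G\). The matrices \(M_j\) have the same rank as \(M\). So by Lemmas~\ref{lem:dense} and~\ref{lem:net}, each factor detects every nonzero matrix of rank at most \(k\). Now take a measurement \(X\mapsto\tr(MX)\) with \(M\) of rank at most \(k\). Each subspace \(L_j\) is then spanned by one matrix of rank at most \(k\). By Lemma~\ref{lem:replace}, \(\tr(MX)\) has exactly the same law for \(X_\tau\) as for the product of ideal steps.

It suffices to consider deterministic algorithms. An inverse query \(X^{-1}v=w\) says that \(Xw=v\), and similarly for \(X^{-\top}\). So each transcript is an event of the form
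\[
 \{XV_1=V_1',\ V_2^\top X=V_2'\},
\]
where \(V_1\) and \(V_2\) have \(k\) columns in total. Fix a nontrivial additive character \(\psi\) of \(\F_q\). The indicator of this event is a linear combination of the functions \(\psi(\tr(MX))\) with \(M=V_1D_1+D_2V_2^\top\). Each such \(M\) has rank at most \(k\). The transcript thus has the same probability for \(X_\tau\) as for the ideal product, and Proposition~\ref{prop:ideal} applies.

For a single query, each answer has probability at most \((q^n-1)^{-1}+q^{-2n}\le2q^{-n}\). This gives~\eqref{eq:point}.
\end{proof}

\subsection{Minors}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:queries}]
It suffices to obtain errors \(O(q^{-k})\) for all integers \(k\ge\log_qn\), and then increase \(k\) by a constant. If \(k>n/900\), the dense assembly has length \(O(nk)\) and error \(q^{-2n}\), which proves the theorem directly.

Otherwise, take \(\tau\) from Proposition~\ref{prop:queries} with parameter \(3k\). Put \(\ell=2k\), and choose disjoint \(\ell\)-sets \(S_1,R_1\subseteq[n]\). Our skeleton consists of \(\tau\), then all \(\ell^2\) steps from \(S_1\) to \(R_1\), then \(\tau\) again. Its length is \(O(nk)\), and its endpoint is
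\[
 X=Y_2(I+\widehat E)Y_1X_0.
\]
Here \(Y_1,Y_2\) are independent copies of \(X_\tau\), and \(\widehat E\) is zero apart from a uniform block \(E=\widehat E[R_1,S_1]\). Condition on \(\mathcal G\) for both copies, at a cost of \(O(q^{-k})\).

\emph{Queries and extreme minors.}
Given \(Y_2\) and \(E\), a query to \(X\) is simulated by one query to \(Y_1\). So any \(3k\) queries have advantage \(O(q^{-k})\), which proves (i). A minor of order \(r\le3k\) is read by \(r\) queries. A minor of order \(r\ge n-3k\) equals, up to sign, the complementary minor of \(X^{-1}\), so it is read by \(n-r\) queries.

\emph{The remaining minors.}
Let \(3k\le r\le n-3k\), and let \(\mathcal I,\mathcal J\) be \(r\)-sets. Put
\[
 P=Y_2[\mathcal I,:],\quad Q=(Y_1X_0)[:,\mathcal J],\quad
 Z_0=PQ,\quad P_1=P[:,R_1],\quad Q_1=Q[S_1,:].
\]
Then \(X[\mathcal I,\mathcal J]=Z_0+P_1EQ_1\). We check the hypotheses of Lemma~\ref{lem:det}.

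By~\eqref{eq:point}, any fixed \(w\ne0\) has \(\Pr[Pw=0]\le2q^{-r}\) and \(\Pr[w^\top Q=0]\le2q^{-r}\). So each of \(P_1,Q_1\) has rank \(\ell\) except with probability \(2q^{\ell-r}\le2q^{-k}\).

Fix a nonzero \(v\in\F_q^r\) and put \(w=Qv\). This vector is nonzero and independent of \(P\). By~\eqref{eq:point}, the event \(Q_1v=w_{S_1}=0\) has probability at most \(2q^{-\ell}\). Hence
\[
 \Pr[Q_1v=0,\ Z_0v=0]\le4q^{-\ell-r}.
\]
Summing over \(v\), we get \(\ker Z_0\cap\ker Q_1=0\) except with probability \(4q^{-\ell}\). The transposed condition follows in the same way.

Next suppose that \(Q_1v=0\) and \(Z_0v\in\im P_1\). One possibility is that \(w\) is supported on \(R_1\), which has probability at most \(2q^{\ell-n}\). Otherwise \(w_{S_1}=0\), and \(P\) annihilates one of the \(q^\ell\) nonzero vectors \(w-z\) with \(z\) supported on \(R_1\). This has probability at most \(2q^{-\ell}\cdot q^\ell\cdot2q^{-r}\). Summing over \(v\),
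\[
 \E[q^\kappa]\le1+2q^{r+\ell-n}+4\le7.
\]
So \(\kappa\le k\) except with probability \(7q^{-k}\).

Lemma~\ref{lem:det} now shows that the minor is within \(O(q^{-k})\) of \(\nu_k\), for every \(X_0\). As in~\cite{BJN}, averaging over \(X_0\sim\pi\) shows that its stationary law is also this close to \(\nu_k\). The triangle inequality proves (ii).
\end{proof}

\subsection{One skeleton for all measurements}

Assign weights to the edges of an \(h\)-network. The \emph{path vector} of output \(t\) has one coordinate for each input \(j\). This coordinate is the sum, over paths from \(j\) to \(t\), of the product of the edge weights. Write \(f_t\) for the path vectors of the superconcentrator in Lemma~\ref{lem:networks}, and \(g_t\) for those of the generalizer.

\begin{lemma}[routing a subspace]\label{lem:route}
For every subspace \(L\subseteq\overline\F_q^{\,h\times h}\), there are weights in \(\overline\F_q\) for which the \(h\) functionals \(M\mapsto f_t^\top Mg_t\) have rank \(\min\{h,\dim L\}\) on \(L\).
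\end{lemma}

\begin{proof}
By passing to a subspace, assume \(\dim L\le h\). Let \(V_j\) be the space of \(j\)th columns of those members of \(L\) whose earlier columns vanish. The dimensions \(b_j=\dim V_j\) sum to \(\dim L\).

In the generalizer, take disjoint trees from each input \(j\) to a set \(O_j\) of \(b_j\) outputs. Give the tree edges weight one and all other edges weight zero. Then \(g_t=e_j\) for \(t\in O_j\).

For each \(j\), choose \(b_j\) coordinates on which \(V_j\) projects isomorphically. The superconcentrator joins them to \(O_j\) by disjoint paths. With weight one on these paths and zero elsewhere, the functionals \((f_t^\top)_{t\in O_j}\) are a basis of \(V_j^*\). Their determinant is therefore a nonzero polynomial in the weights. Choose weights at which these determinants are nonzero for all \(j\) at once.

If \(M\in L\) is nonzero, its first nonzero column lies in some \(V_j\). Then \(f_t^\top Mg_t\ne0\) for some \(t\in O_j\).
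\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simultaneous}]
Choose \(h=\Theta(n)\) so that both networks have at most \(n/10\) vertices. Fix a split, and cover \(S\times R\) by \(O(1)\) blocks \(S'\times R'\) with \(|S'|=|R'|=h\).

\emph{The skeleton.}
For one block, place the vertices of the superconcentrator at distinct coordinates of \(S\), with its inputs at \(S'\). Let \(\alpha\) list its edges as steps, with the edges into each vertex before the edges out of it. Define \(\beta\) in the same way from the generalizer, placed in \(R\) with inputs at \(R'\). Let \(i_t\in S\) and \(j_t\in R\) be the positions of the \(t\)th outputs. Write \(\overleftarrow\tau\) for the steps of \(\tau\) in the opposite order. The \emph{gadget} for this block is
\[
 \alpha,\quad\overleftarrow{\beta^\top},\quad
 (i_1\mapsto j_1),\ldots,(i_h\mapsto j_h),\quad
 \overleftarrow\alpha,\quad\beta^\top.
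\]
Use \(\lceil s/h\rceil\) consecutive gadgets for each block. The result is a one-way skeleton of length \(T=O(s)\) that does not depend on \(q\).

\emph{A specialization.}
Fix \(L\subseteq\F_q^{S\times R}\) of dimension \(D\le s\), and extend scalars to \(\overline\F_q\). Each crossing step defines a functional on \(L\), namely the coefficient of its variable in \(\tr(MH)\). These functionals are polynomials of degree at most \(T\) in the internal coefficients.

Specialize the internal coefficients as follows. In each gadget, give \(\alpha\) and \(\beta\) weights to be chosen, and multiply the weights of edges leaving inputs by an indeterminate \(z\). Give the reversed lists the negated weights, so that the gadget has identity diagonal blocks.

Row \(i_t\) of \(X_\alpha\) is then \(zf_t^\top\) on \(S'\), and its other entries do not involve \(z\). The same holds for row \(j_t\) of \(X_\beta\), with \(g_t\) and \(R'\). So the functional of the step \(i_t\mapsto j_t\) is
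\[
 M\longmapsto(X_\alpha MX_\beta^\top)[i_t,j_t]
 =z^2f_t^\top M[S',R']g_t+\text{terms of lower degree in }z.
\]

Choose the weights one gadget at a time. Let \(L'\subseteq L\) be the common kernel of the leading terms chosen so far. Apply Lemma~\ref{lem:route} to the projection of \(L'\) onto the current block. The dimension of this projection drops by \(h\), or drops to zero. After the gadgets for a block, \(L'\) vanishes on that block, so at the end \(L'=0\).

\emph{Random coefficients.}
We can thus select \(D\) crossing steps whose leading terms are independent on \(L\). The determinant of their functionals, in an \(\F_q\)-basis of \(L\), is a polynomial over \(\F_q\) of degree at most \(DT\) in the internal coefficients. It is nonzero, because its specialization has a nonzero coefficient of \(z^{2D}\). By Schwartz--Zippel, \(L\) is separated except with probability \(sT/q\).

Assemble these skeletons. Inequality~\eqref{eq:hybrid} gives \(d_\Phi^\sigma(X_0)\le q^{-2n}+O(s^2/q)\).
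\end{proof}

\section{Lower bounds for all skeletons}\label{sec:lower}

Fix a skeleton of length \(T\), and let \(t_i\) be the number of steps with target \(i\). Call row \(i\) \emph{idle} if all these steps have coefficient zero. An idle row of \(X_\sigma\) equals \(e_i^\top\). Rows are idle independently, with probabilities \(q^{-t_i}\), and convexity gives
\begin{equation}\label{eq:idle}
 \frac1n\sum_iq^{-t_i}\ge q^{-T/n}.
\end{equation}
In particular, testing whether some row of \(X_\sigma\) agrees with the same row of \(I_n\) has advantage at least \(q^{-T/n}-n/(q^n-1)\). For \(\lambda\le n/2\), advantage at most \(2^{-\lambda}\) forces \(q^{-T/n}\le2^{1-\lambda}\). This is the key-size bound from the introduction.

\subsection{A single entry}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose \(i\) uniformly, and then choose a uniform nonzero \(v\) with \(v_i=0\). Let \(X_0\) have first column \(v\), and observe the entry \((X_\sigma X_0)_{i1}=e_i^\top X_\sigma v\).

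If row \(i\) is idle, the entry is zero. For any other value of the row, the entry is zero with probability at least
\[
 \theta=\frac{q^{n-2}-1}{q^{n-1}-1},\qquad\text{where}\quad
 \frac1q-q^{1-n}\le\theta\le\frac12.
\]
Under \(\pi\), it is zero with probability less than \(1/q\). By~\eqref{eq:idle}, the average excess probability of zero is at least
\begin{equation}\label{eq:excess}
 \theta+(1-\theta)q^{-T/n}-\frac1q\ge\frac12q^{-T/n}-q^{1-n}.
\end{equation}
Some choice of \((i,X_0)\) attains the average.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:queries}]
An entry is a minor, and one query reads it. With \(k'=\min\{k,n-1\}\), Theorem~\ref{thm:lower} therefore gives \(q^{-T/n}\le4q^{-k'}\). Hence \(T\ge n(k'-2)\). Also \(T\ge n\). Otherwise some row is never a target, so its entries are constant and lie at distance at least \(1/3>q^{-k}\) from stationarity. Together these bounds give \(T=\Omega(nk)\).
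\end{proof}

\subsection{Entry patterns}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Take a distribution on skeletons of length \(T\) that satisfies~\eqref{eq:guarantee}. We show that
\[
 T\ge\max\Bigl\{s-2,\ \frac n8\log_q\frac n\varepsilon\Bigr\}.
\]

The first bound is the support count of~\cite{PS,BJN}. Since \(|\SL_n(\F_q)|\ge q^{n^2-1}/2\), each value of \(s\) entries has stationary probability at most \(2q^{1-s}\). A skeleton produces at most \(q^T\) values. If \(T\le s-3\), every skeleton is therefore at distance at least \(1/2\).

For the second bound, note that \(\E_\sigma d_\Phi^\sigma(X_0)\le2\varepsilon\) for every start and every set of at most \(s\) entries.

Suppose first that \(\varepsilon\le1/n\). The law of \((i,X_0)\) in~\eqref{eq:excess} does not depend on \(\sigma\), so we may average that bound over \(\sigma\). Using \(q^{1-n}\le2\varepsilon\), we get \(q^{-T/n}\le8\varepsilon\). For \(n\ge64\), this gives
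\[
 T\ge n\log_q\frac1{8\varepsilon}\ge\frac n4\log_q\frac n\varepsilon.
\]

Now let \(\varepsilon>1/n\), and suppose that \(T\le\frac n4\log_qn\). Put \(b=\lfloor\sqrt n\rfloor\). Choose a uniform \(b\)-set \(\mathcal I\), and a \(b\)-set \(\mathcal J\) disjoint from it. The pattern \(\mathcal I\times\mathcal J\) has at most \(s\) entries. For every skeleton, Maclaurin's inequality and~\eqref{eq:idle} give
\[
 \E_{\mathcal I}\prod_{i\in\mathcal I}(1-q^{-t_i})\le(1-n^{-1/4})^b=o(1).
\]
So for some fixed \(\mathcal I,\mathcal J\), the submatrix \(X_\sigma[\mathcal I,\mathcal J]\) has a zero row with probability \(1-o(1)\). Under \(\pi\), this has probability at most \(bq^{-b}=o(1)\), which contradicts \(2\varepsilon\le1/2\). Hence \(T>\frac n4\log_qn\ge\frac n8\log_q(n/\varepsilon)\).
\end{proof}

\section{Use of LLM tools}
This paper, including its proofs, was written by a large language model.

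\appendix
\section{Proofs of the basic results}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:expander}]
Let each vertex of \(A\) choose \(20K\) independent uniform neighbors. For \(1\le w\le|B|/(2K)\), put \(\theta=Kw/|B|\le1/2\). The probability that some \(w\)-set has at most \(Kw\) neighbors is at most
\[
 \binom{|A|}w\binom{|B|}{Kw}\theta^{20Kw}
 \le\left[\frac{100eK}\theta\Bigl(\frac e\theta\Bigr)^K\theta^{20K}\right]^w\le4^{-w}.
\]
These probabilities sum to less than one. Every larger set contains a subset of size \(\lfloor|B|/(2K)\rfloor\ge|B|/(4K)\), so it has at least \(|B|/4\) neighbors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
We use double sampling~\cite{HW} and the following bound from~\cite{RBG}: over any field, \(m\) polynomials of degree at most \(d\) in \(v\) variables have at most \(\binom{md+v}v\) zero-patterns. The entries of a matrix of rank at most \(k\) are quadratic in \(nk\) variables. So such matrices have at most \(\binom{4N+nk}{nk}\) zero-patterns on any \(2N\) positions.

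Draw two independent lists of \(N=Cnk\) uniform pairs. Suppose the first list misses every nonzero entry of some matrix as in the lemma. Then, with probability at least \(1/2\), the second list contains at least \(pN/2\) pairs at which that matrix is nonzero.

Now exchange the \(t\)th members of the two lists with probability \(1/2\), independently for each \(t\). This preserves their joint law. For a fixed zero-pattern with at least \(pN/2\) nonzero positions, all these positions land in the second list with probability at most \(2^{-pN/2}\). So the first list fails with probability at most
\[
 2\binom{4N+nk}{nk}2^{-pN/2}\le2\bigl(5eC\,2^{-pC/2}\bigr)^{nk}.
\]
This is less than one when \(C\) is large in terms of \(p\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:networks}]
Linear-size superconcentrators are constructed in~\cite{Val,Pip77}. We recall how they yield generalizers~\cite{Pip78}. For \(h=1\), use one edge.

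For \(h\ge2\), a superconcentrator routes the at most \(\lfloor h/2\rfloor\) inputs with \(b_j\ge2\) into a generalizer with \(\lfloor h/2\rfloor\) inputs. There they have demands \(\lfloor b_j/2\rfloor\). Each output of the smaller generalizer feeds two new vertices. Each original input feeds one more new vertex, which is used when \(b_j\) is odd. Input \(j\) now reaches \(b_j\) of these at most \(2h\) new vertices. A second superconcentrator routes the used ones to distinct outputs among \(h\) designated ones. The size satisfies \(g(h)\le g(\lfloor h/2\rfloor)+O(h)\).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
The law \(\nu_a\) is uniform on \(\F_q^\times\), with total mass \(\prod_{j\le a}(1-q^{-j})\) there. This proves the last assertion. It also shows that nonzero constant factors in the determinant can be ignored.

Change bases so that \(P_1\) and \(Q_1^\top\) consist of the first \(\ell\) columns of \(I_r\). The lower-right block of \(Z_0\), of order \(r-\ell\), then has nullity \(\kappa\). Reduce this block to \(\operatorname{diag}(0_\kappa,I)\), and eliminate its identity part. What remains is
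\[
 \begin{pmatrix}E'&A\\A'&0_\kappa\end{pmatrix},
\]
where \(E'\) is a translate of \(E\), and hence uniform. The two kernel hypotheses say that \(A\) and \(A'\) have rank \(\kappa\). Change bases in the first \(\ell\) rows and columns so that \(A\) and \(A'^\top\) consist of the last \(\kappa\) columns of \(I_\ell\). The upper-left block is still uniform, and the determinant is, up to sign, its leading minor of order \(\ell-\kappa\).
\end{proof}

\end{document}
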